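\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\Pr{{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\univ}{\mathcal{U}}
\newcommand{\quer}{\mathcal{Q}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Optimal Error on Small Databases Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Given a workload $\quer$ of linear queries over a universe $\univ$, how
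  accurately can it be answered on databases of size $n$ under approximate
  differential privacy? Nikolov~\cite{Nik15} gave a convex program that
  determines the optimal average error up to a factor
  $(\log|\univ|)^{1/4}\polylog(n,1/\delta)$, and asked whether the dependence
  on the universe can be removed. We show that, under the randomized
  Exponential Time Hypothesis, it cannot be removed from any efficiently
  computable bound, and that the exponent $1/4$ is optimal. No
  polynomial-time algorithm approximates the optimal error within
  $(\log|\univ|)^{1/4-\eta}\polylog(n,|\quer|,1/\delta)$ for any $\eta>0$,
  even for counting queries given by their truth tables. We also show,
  unconditionally, that a workload can require error $\Omega(n)$ while all its
  restrictions to $M$ universe elements allow error $\tilde O(\sqrt n)$,
  however large $M$ is compared to $n$. The main proof combines an entropy
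  inequality for partial assignments with a fingerprinting argument.
\end{abstract}

\section{Introduction}

A curator who plans to publish statistics about sensitive data would like to
know in advance how much accuracy privacy is going to cost. This paper is
about the complexity of finding out. We use the standard model, in which a
database $D$ is a multiset of at most $n$ records from a finite universe
$\univ$, one per individual, and privacy means differential privacy.

\begin{definition}[\cite{DMNS06,DKMMN06}]
  Call two databases \emph{neighbors} if one is obtained from the other by
  adding a record. A randomized algorithm $\mech$ is
  \emph{$(\eps,\delta)$-differentially private} if
  $\Pr[\mech(D)\in S]\le \ee^{\eps}\,\Pr[\mech(D')\in S]+\delta$ for all
  neighbors $D,D'$ and all events $S$.
\end{definition}

The statistics we consider are \emph{linear queries}: a function on $\univ$
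is summed over the records of $D$. It is a \emph{counting query} if the
function takes values in $\{0,1\}$. A list $\quer$ of queries is a
\emph{workload}. We write $\opt(n,\quer)$ for the least average (root mean
squared) error with which a private mechanism can answer $\quer$ on all
databases of size at most $n$.\footnote{Formal definitions are in
Section~\ref{sec:prelim}. In the introduction $\eps$ is a small constant and
$\delta=n^{-2}$, and $\tilde O,\tilde\Omega$ hide powers of $\log n$.}

The worst case is well understood. Every workload of counting queries can be
answered with error $\tilde O(\sqrt n(\log|\univ|)^{1/4})$~\cite{NTZ13}, and
fingerprinting codes show that some workloads need this
much~\cite{BUV14}. Many workloads are far easier, and a line of work started
by Hardt and Talwar~\cite{HT10} tries to read the optimal error off the
geometry of the given workload. For small databases, Nikolov, Talwar and
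Zhang~\cite{NTZ13} did so up to factors polylogarithmic in $|\quer|$ and
$|\univ|$. Nikolov~\cite{Nik15} removed the dependence on $|\quer|$. He
solves a convex program to obtain, in polynomial time, both a mechanism and a
bound on its error, and proves that this bound is
\begin{equation}\label{eq:nik}
  \tilde O\bigl((\log|\univ|)^{1/4}\bigr)\cdot\opt(n,\quer).
\end{equation}

The remaining factor is polynomial in the number of attributes of a record.
Nikolov asked whether it can be removed, and suggested that sharper lower
bounds based on fingerprinting codes would be needed. There has been progress
in special cases. Kattis and Nikolov~\cite{KN17} proved lower bounds in terms
of Gaussian width. B{\l}asiok, Bun, Nikolov and Steinke~\cite{BBNS19} showed
that under concentrated differential privacy, and for error a constant
fraction of $n$, packing numbers determine the sample complexity with no loss
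in $|\univ|$. Lyu and Talwar~\cite{LT25} developed a geometric form of the
fingerprinting method, determined the optimal error of random workloads, and
asked which geometric properties determine it in general.

We show that no efficiently computable property does, and that the exponent
in~\eqref{eq:nik} is the best possible.

\begin{theorem}[Informal]\label{thm:main-inf}
  Assume the randomized Exponential Time Hypothesis, and let $\eta>0$. No
  algorithm running in time polynomial in $|\univ|$, $|\quer|$ and $n$
  approximates $\opt(n,\quer)$ within a factor
  $(\log|\univ|)^{1/4-\eta}\polylog(n,|\quer|)$, even for counting queries.
\end{theorem}

In fact it is hard to tell a workload with error $\tilde O(\sqrt n)$ from one
with error $\tilde\Omega(\sqrt n(\log|\univ|)^{1/4})$, which is as large as
the error of counting queries can be. On our instances the hardness factor
matches~\eqref{eq:nik} up to a power of $\log\log|\univ|$.

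One might still hope for a characterization that is expensive to compute but
has small witnesses. The spectral lower bound behind~\eqref{eq:nik} looks at
no more than $n$ elements of the universe, and a fingerprinting code of
polynomial length involves $\exp(n^{O(1)})$ of them. Our second result, which
needs no assumption, is that no function of $n$ is enough.

\begin{theorem}[Informal]\label{thm:local-inf}
  For all $n$ and $M$ there is a workload of $\pm1$-valued queries whose
  optimal error is $\Omega(n)$, and whose restriction to any $M$ universe
  elements has optimal error $\tilde O(\sqrt n)$. The hidden factors do not
  depend on $M$.
\end{theorem}

Two remarks on the scope of Theorem~\ref{thm:main-inf} are in order. First,
the cryptographic hardness results for query
release~\cite{DNRRV09,Ull13} concern workloads that are too large to write
down. Here the algorithm may read the whole truth table. The closest earlier
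result we know for explicit workloads is a constant-factor hardness of
hereditary discrepancy~\cite{NTZ13}, a quantity that is related to the
optimal error only up to logarithmic factors.

Second, the theorem rules out improving the exponent in~\eqref{eq:nik} by any
mechanism that comes with an efficiently computable error bound, and by any
analysis that compares a mechanism with an efficiently computable lower
bound. It therefore answers Nikolov's question negatively for guarantees of
the kind proved in~\cite{NTZ13,Nik15}. It does not rule out an efficient
mechanism that is nearly optimal on every workload, but whose own worst-case
error is intractable to estimate. That possibility remains open.

\paragraph{Techniques.}
Fingerprinting gives a strong lower bound when exponentially many generic
records are supported on a common small set of coordinates. When there is no
such set, we can identify the frequent records and the large coordinates by
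thresholding, at a cost that does not depend on $|\univ|$. So we need a
reduction that creates such a set from a satisfying assignment, and otherwise
creates none \emph{at any scale}. The last requirement is the difficulty,
because many small hard pieces together are as hard as one large piece.

Our records are long partial assignments to a formula, as in birthday
repetition~\cite{AIM14}, and our coordinates are short sequences of literals.
We show that if the formula is far from satisfiable, then a random literal
from any large family of records has slightly more entropy than a random
literal of a single assignment. This step adapts ideas from the hardness
proofs for densest subgraph of Braverman, Ko, Rubinstein and
Weinstein~\cite{BKRW17} and Manurangsi~\cite{Man17}. Passing to sequences
amplifies the small excess, in the spirit of the sampling lemma of Nisan and
Zuckerman~\cite{NZ96}. We then keep only a sparse random sample of the
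records, as in randomized graph products~\cite{BS92}. The sample destroys all
families that are not large, and this handles every scale at once. For a
satisfiable formula we attack the surviving restrictions of a satisfying
assignment, following the score attack of~\cite{CWZ23} and the treatment of
random workloads in~\cite{LT25}.

\section{Preliminaries}\label{sec:prelim}

Entropy is denoted $H$ and measured in nats, and $h$ is the binary entropy
function. We write $1_S$ for the indicator vector of a set $S$. The soft
thresholding map $\soft_\tau(y)=\mathrm{sign}(y)\max\{|y|-\tau,0\}$ is applied
to vectors coordinatewise. Throughout, $0<\eps\le1$ and $0<\delta\le1/2$.

\subsection{Query Matrices and Error}

A database is represented by its histogram $x\in\mathbb{Z}_{\ge0}^{\univ}$,
and a workload by the matrix $A\in\R^{\quer\times\univ}$ whose rows are the
truth tables of the queries. The true answers are $Ax$. We define
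\[
  \err(\mech,n,A)=\max_{\|x\|_1\le n}
  \Bigl(\frac1{|\quer|}\E\|\mech(x)-Ax\|_2^2\Bigr)^{1/2},
  \qquad
  \opt_{\eps,\delta}(n,A)=\inf_{\mech}\err(\mech,n,A),
\]
with the infimum over all $(\eps,\delta)$-differentially private mechanisms,
efficient or not. For $S\subseteq\univ$, the matrix $A_S$ consists of the
columns indexed by $S$.

The formal definition in~\cite{Nik15} allows all real $x$ with
$\|x\|_1\le n$, and calls $x,x'$ neighbors if $\|x-x'\|_1\le1$. Our hardness
result holds for that definition too: the mechanism of
Section~\ref{sec:mech} works for real histograms, and the lower bound uses
only integer ones.

\subsection{Composition and Basic Mechanisms}

The parameters $\eps$ and $\delta$ add up under adaptive composition, and are
unaffected by post-processing. If the columns of a matrix $B$ have Euclidean
norm at most $1$, then $Bx+N(0,\sigma^2I)$ is $(\eps,\delta)$-differentially
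private for some $\sigma=\sigma_{\eps,\delta}=O(\sqrt{\ln(1/\delta)}/\eps)$.
See~\cite{DR14} for these facts. We use two ways of reducing Gaussian noise.

\begin{lemma}[\cite{DJ94}]\label{lm:dj}
  Let $m\ge2$, $y\in\R^m$, and
  $\hat y=\soft_{\sigma\sqrt{2\ln m}}(y+N(0,\sigma^2I))$. Then
  \[
    \E\|\hat y-y\|_2^2\le(2\ln m+1)\Bigl(\sigma^2+\sum_j\min\{y_j^2,\sigma^2\}\Bigr).
  \]
\end{lemma}

\begin{lemma}[Projection mechanism, \cite{NTZ13}]\label{lm:proj}
  If $B$ has $Z\ge2$ columns, each of norm at most $1$, then some
  $(\eps,\delta)$-differentially private $\mech$ satisfies
  $\E\|\mech(x)-Bx\|_2^2=O(n\sigma_{\eps,\delta}\sqrt{\ln Z})$ whenever
  $\|x\|_1\le n$.
\end{lemma}

We also need a version of the stability-based histogram~\cite{KKMN09,BNS16}.

\begin{lemma}\label{lm:hist}
  Let $\tau=\tau_{\eps,\delta}=1+\ln(1/\delta)/\eps$. There is an
  $(\eps,\delta)$-differentially private mechanism whose output $\hat x$ always
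  satisfies $|x_e-\hat x_e|\le\min\{|x_e|,2\tau\}$ for all $e\in\univ$.
\end{lemma}
\begin{proof}
  Let $\hat x=\soft_\tau(x+w)$, where the $w_e$ are independent with density
  proportional to $\exp(-\eps|w_e|)$ on $[-\tau,\tau]$. Then $\hat x_e$ lies
  between $0$ and $x_e$, and within $2\tau$ of $x_e$. If $\|x-x'\|_1\le1$, the
  densities of $x+w$ and $x'+w$ have ratio at most $\ee^\eps$ on their common
  support. The density of $w_e$ is at most $\delta$ where $|w_e|\ge\tau-1$, so
  $x+w$ falls outside the common support with probability at most
  $\delta\|x-x'\|_1\le\delta$.
\end{proof}

\subsection{The Exponential Time Hypothesis}

The randomized Exponential Time Hypothesis (ETH) implies, by the
sparsification lemma~\cite{IPZ01}, that no bounded-error randomized algorithm
decides the satisfiability of 3CNF formulas with $v$ clauses in time
$2^{o(v)}$. We combine it with the PCP theorem of nearly linear size.

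\begin{theorem}[\cite{Din07,BSS08,PY91}]\label{thm:pcp}
  There are constants $a,\Delta,\zeta>0$ and a polynomial-time algorithm that
  maps a 3CNF formula with $v$ clauses, for large $v$, to a 3CNF formula
  $\Phi$ with $k$ variables, where $v\le k\le v(\ln v)^a$ and each variable
  occurs in at most $\Delta$ clauses. If the input is satisfiable then so is
  $\Phi$. Otherwise every assignment violates at least $\zeta k$ clauses of
  $\Phi$.
\end{theorem}

The bound $k\ge v$ is arranged by taking disjoint copies. In the second case
of the theorem we say that $\Phi$ is \emph{far from satisfiable}.

\section{The Thresholding Mechanism}\label{sec:mech}

In this section we give a condition on a workload under which the error does
not depend on the universe size. The condition only concerns databases with
no repeated records.

\begin{definition}
  Let $\Lambda\ge1$. A matrix $B\in\R^{m\times\univ}$ with columns of norm at
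  most $1$ is \emph{$(n,\Lambda)$-compressible} if for every $S\subseteq\univ$
  with $|S|\le n$ we can write $B1_S=y'+y''$ with $\|y'\|_1\le\Lambda n$ and
  $\|y''\|_2^2\le\Lambda n$.
\end{definition}

Algorithm~\ref{alg:thr} first accounts for the frequent records, as Lyu and
Talwar~\cite{LT25} do for random workloads. It then estimates the large
coordinates of what remains.

\begin{algorithm}
  \caption{Thresholding Mechanism}\label{alg:thr}
  \begin{algorithmic}[1]
    \REQUIRE \emph{(Public)} $B\in\R^{m\times\univ}$, $m\ge2$, with columns of norm at most $1$.
    \REQUIRE \emph{(Private)} Histogram $x$ with $\|x\|_1\le n$.
    \STATE Compute $\hat x$ by Lemma~\ref{lm:hist} with parameters $(\eps/2,\delta/2)$.
    \STATE Let $\tilde y=B(x-\hat x)+N(0,\sigma^2I)$, where $\sigma=\sigma_{\eps/2,\delta/2}$.
    \ENSURE $B\hat x+\soft_{\sigma\sqrt{2\ln m}}(\tilde y)$.
  \end{algorithmic}
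\end{algorithm}

\begin{lemma}\label{lm:mech}
  Algorithm~\ref{alg:thr} is $(\eps,\delta)$-differentially private. If $B$ is
  $(n,\Lambda)$-compressible, then its output $\mech(x)$ satisfies
  $\E\|\mech(x)-Bx\|_2^2=O\bigl(\Lambda n\ln m\cdot\ln^2(1/\delta)/\eps^2\bigr)$.
\end{lemma}
\begin{proof}
  For fixed $\hat x$ the second step is a Gaussian mechanism, so privacy
  follows by composition.

  Let $\tau=\tau_{\eps/2,\delta/2}$ and $z=x-\hat x$. The positive and negative
  parts of $z/(2\tau)$ have entries in $[0,1]$ that sum to at most $n$. Each
  part is therefore a convex combination of vectors $1_S$ with $|S|\le n$. It
  follows that $Bz=y'+y''$ with $\|y'\|_1\le4\tau\Lambda n$ and
  $\|y''\|_2^2\le16\tau^2\Lambda n$. Since
  $\min\{(y'_j+y''_j)^2,\sigma^2\}\le2\sigma|y'_j|+2(y''_j)^2$,
  Lemma~\ref{lm:dj} bounds the expected squared error, given $\hat x$, by
  \[
    (2\ln m+1)\bigl(\sigma^2+8\sigma\tau\Lambda n+32\tau^2\Lambda n\bigr).
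  \]
  Both $\sigma$ and $\tau$ are $O(\ln(1/\delta)/\eps)$.
\end{proof}

\section{Hardness of Approximating the Optimal Error}

We now state Theorem~\ref{thm:main-inf} formally.

\begin{theorem}\label{thm:main}
  There are a constant $C$ and a randomized algorithm that, given a 3CNF
  formula with $v$ clauses, runs in time $2^{O(v/\log v)}$ and outputs
  $A\in\{0,1\}^{\quer\times\univ}$ and an integer $n$, with
  $n,|\quer|\le\exp((\ln\ln|\univ|)^C)$. With probability $1-o(1)$ the
  following hold for all $\eps\le1$ and $\delta\le1/n$.
  \begin{enumerate}
  \item If the formula is satisfiable, then
    $\opt_{\eps,\delta}(n,A)\ge\sqrt n\,(\ln|\univ|)^{1/4}/(\ln\ln|\univ|)^C$.
  \item If it is unsatisfiable, then
    $\opt_{\eps,\delta}(n,A)\le\sqrt n\,(\ln\ln|\univ|)^C\ln(1/\delta)/\eps$.
  \end{enumerate}
  Consequently, under the randomized ETH, for constant $\eps$ and
  $\delta=n^{-2}$, no randomized polynomial-time algorithm approximates
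  $\opt_{\eps,\delta}(n,A)$ on such instances within a factor
  $(\ln|\univ|)^{1/4}/(\ln\ln|\univ|)^{3C+1}$.
\end{theorem}

We describe the reduction first. We then show that a formula far from
satisfiable gives a compressible matrix, and that a satisfiable one gives a
matrix on which fingerprinting succeeds.

\subsection{The Workload}\label{sec:workload}

Let $\Phi$ be the formula from Theorem~\ref{thm:pcp}. Its number of variables
$k$ is assumed to be large enough throughout. Set
\[
  t=\Bigl\lfloor\frac k{(\ln k)^{a+1}}\Bigr\rfloor,\qquad p=\frac tk,\qquad
  \gamma=\frac{\zeta p^2}{1000\Delta},\qquad \lambda=\gamma t,\qquad
  s=\Bigl\lceil\frac{\ln^4k}{\gamma^2}\Bigr\rceil,\qquad q=k^4.
\]
Thus $1/p$, $1/\gamma$ and $s$ are polylogarithmic in $k$, while $t$ and
$\lambda$ are $k/\polylog k$. The universe is $\univ=[N]$, where
$N=2^t\lceil\exp(\lambda/8)\rceil$. Note that $t\ln2\le\ln N\le\ln(N+1)\le t$.

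A \emph{literal} is a pair consisting of a variable and a value in $\{0,1\}$.
A \emph{partial assignment} is a set of exactly $t$ literals on distinct
variables, so there are $2^t\binom kt$ of them. It is \emph{admissible} if it
falsifies no clause of $\Phi$ all of whose variables it assigns. A \emph{word}
is a sequence of $s$ literals. A \emph{random word of} a partial assignment
$\alpha$ consists of $s$ independent uniformly random elements of $\alpha$.
Let $\Sigma$ be the set of all words, padded with dummy elements to the next
power of two, and let $m=q|\Sigma|$. Then $\ln m=O(s\ln k)$.

We build a sparse matrix $B$ with rows indexed by $[q]\times\Sigma$.
Independently for each $e\in\univ$, choose a uniformly random partial
assignment $\alpha_e$. If $\alpha_e$ is not admissible, the column $B_e$ is
zero. Otherwise, independently for each $i\in[q]$, choose a random word $w$ of
$\alpha_e$, and put $\pm q^{-1/2}$ in row $(i,w)$ of $B_e$, with an independent
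uniform sign. All other entries are zero.

To obtain counting queries, let $G$ be the $m\times m$ block diagonal matrix
with $q$ copies of the $\pm1$ Hadamard matrix of order $|\Sigma|$. If
$\alpha_e$ is admissible then $\sqrt q\,GB_e\in\{-1,1\}^m$, and we let
$A_e=(\mathbf1+\sqrt q\,GB_e)/2$. Otherwise we let $A_e=0$. So
$A\in\{0,1\}^{m\times\univ}$, and
\begin{equation}\label{eq:AB}
  \frac{2Ax}{\sqrt m}=\frac{\nu(x)}{\sqrt m}\,\mathbf1+\frac{G}{\sqrt{|\Sigma|}}\,Bx,
  \qquad\text{where }\ \nu(x)=\sum_{e:\ \alpha_e\text{ admissible}}x_e .
\end{equation}
The matrix $G/\sqrt{|\Sigma|}$ is orthogonal. Hence answering $A$ with small
average error is the same problem as estimating $Bx$ in Euclidean norm, apart
from the single count $\nu(x)$.

\subsection{The Entropy of a Random Literal}

Define the \emph{deficiency} of a family $\fam$ of partial assignments by
$\df(\fam)=kh(p)-\ln|\fam|$, with $\df(\emptyset)=\infty$. Recall that
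$\binom kt\ge\exp(kh(p))/(k+1)$. So the restrictions of a satisfying assignment
form an admissible family of deficiency at most $\ln(k+1)$, and a random
literal of a random member has entropy exactly $\ln k$. The next lemma says
that no family behaves like this when $\Phi$ is far from satisfiable.

\begin{lemma}\label{lm:entropy}
  Suppose $\Phi$ is far from satisfiable, and $\fam$ is a family of admissible
  partial assignments with $\df(\fam)\le\lambda$. Let $X$ be uniform in $\fam$,
  and let $L$ be a uniform element of $X$. Then $H(L)>\ln k+\gamma$.
\end{lemma}
\begin{proof}
  View $X$ as a string in $\{0,1,*\}^k$. Let $p_{i,c}=\Pr[X_i=c]$ for
  $c\in\{0,1\}$, and $p_i=p_{i,0}+p_{i,1}$. Then $\sum_ip_i=t$ and
  $\Pr[L=(i,c)]=p_{i,c}/t$. With $\psi(u)=-(1-u)\ln(1-u)$ we have
  \[
    \sum_iH(X_i)=tH(L)-t\ln t+\sum_i\psi(p_i),\qquad
    kh(p)=t\ln k-t\ln t+k\psi(p).
  \]
  Since $\psi''\le-1$ and the $p_i$ have average $p$, we have
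  $\sum_i\psi(p_i)\le k\psi(p)-\frac12\sum_i(p_i-p)^2$.

  Let $\Pi$ be the product of the marginals of $X$, and let
  $K=\sum_iH(X_i)-\ln|\fam|\ge0$ be the relative entropy of $X$ with respect to
  $\Pi$. Suppose that $H(L)\le\ln k+\gamma$. Subtracting the two identities
  gives
  \begin{equation}\label{eq:budget}
    K+\frac12\sum_i(p_i-p)^2\le\df(\fam)+t\,(H(L)-\ln k)\le2\lambda .
  \end{equation}
  In particular, at most $16\lambda/p^2\le\zeta k/(2\Delta)$ variables have
  $p_i<p/2$.

  Let $\theta_i$ be a value $c$ that maximizes $p_{i,c}$. The assignment
  $\theta$ violates at least $\zeta k$ clauses, and at least $\zeta k/2$ of these
  involve only variables with $p_i\ge p/2$. Among the latter, choose greedily at
  least $\zeta k/(6\Delta)$ clauses on pairwise disjoint sets of variables. Every
  variable in a chosen clause has $p_{i,\theta_i}\ge p/4$. So under $\Pi$ the
  chosen clauses are falsified independently, each with probability at least
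  $(p/4)^3$. But $X$ never falsifies any of them. Therefore
  \[
    K\ge-\ln\Pi(\text{no chosen clause is falsified})
    \ge\frac{\zeta p^3k}{384\Delta}>2\lambda,
  \]
  which contradicts~\eqref{eq:budget}.
\end{proof}

Over the $s$ letters of a word, the excess $\gamma$ accumulates. For a set of
rows $P\subseteq[q]\times\Sigma$, let $\fam_P$ be the family of admissible
$\alpha$ such that $\Pr[(i,w)\in P]\ge k^{-2}$, where $i$ is uniform in $[q]$
and $w$ is an independent random word of $\alpha$.

\begin{lemma}\label{lm:spread}
  If $\Phi$ is far from satisfiable and $|P|\le qk^{s+1}$, then
  $\df(\fam_P)>\lambda/2$.
\end{lemma}
\begin{proof}
  Suppose not. Let $X$ be uniform in $\fam_P$, and let $W=(L_1,\dots,L_s)$ be a
  random word of $X$. Call a word $w$ \emph{popular} if
  $\Pr[W=w]>k^{-s}\exp(-s\gamma/2)$. We first show that $W$ is rarely popular.

  Let $\fam_j$ consist of the members of $\fam_P$ that contain $L_1,\dots,L_j$.
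  Each of them produces this prefix with probability $t^{-j}$, so given the
  prefix, $X$ is uniform in $\fam_j$. If $\df(\fam_{j-1})\le\lambda$, let $Y_j$ be
  minus the logarithm of the conditional probability of the observed value of
  $L_j$ given $L_1,\dots,L_{j-1}$. Otherwise let $Y_j=\ln k+\gamma$. In both cases
  $Y_j\ge0$, and, conditionally on $L_1,\dots,L_{j-1}$,
  \[
    \E Y_j\ge\ln k+\gamma,\qquad \E Y_j^2\le2\ln^2k .
  \]
  The first bound is Lemma~\ref{lm:entropy}. The second holds because $L_j$ takes
  at most $2k$ values, so that $\Pr[Y_j>\ln(2k)+u]\le\ee^{-u}$ for $u\ge0$.
  Using $\ee^{-y}\le1-y+y^2/2$ for $y\ge0$, we get the conditional bound
  $\E\exp(-uY_j)\le\exp(-u(\ln k+\gamma)+u^2\ln^2k)$. Markov's inequality with
  $u=\gamma/(4\ln^2k)$ now gives
  \[
    \Pr\Bigl[\sum_jY_j<s(\ln k+\gamma/2)\Bigr]
    \le\exp\Bigl(-\frac{s\gamma^2}{16\ln^2k}\Bigr)\le k^{-3}.
  \]
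  If $W$ equals a popular word $w$, then
  $|\fam_s|/|\fam_P|\ge\Pr[W=w]\ge\exp(-\lambda/2)$, because $s\ln k=o(\lambda)$.
  In that case every $\fam_j$ has deficiency at most $\lambda$, and
  $\sum_jY_j=-\ln\Pr[W=w]<s(\ln k+\gamma/2)$. So $W$ is popular with probability
  at most $k^{-3}$.

  For an independent uniform $i\in[q]$, the definition of $\fam_P$ gives
  \[
    k^{-2}\le\Pr[(i,W)\in P]\le k^{-3}+\frac{|P|}{q}\,k^{-s}\exp(-s\gamma/2)
    \le k^{-3}+k\exp(-s\gamma/2).
  \]
  This is false, since $s\gamma\ge\ln^4k$.
\end{proof}

\subsection{Compressibility}

\begin{lemma}\label{lm:compress}
  If $\Phi$ is far from satisfiable, then with probability $1-o(1)$ the matrix
  $B$ is $(n,\Lambda)$-compressible for any given $1\le n\le qk^s$, where
  $\Lambda=4+128(\ln m)/\gamma$.
\end{lemma}
\begin{proof}
  Say that a set of rows $P$ \emph{captures} $e$ if $B_e$ has at least $2k^2$
  nonzero entries in $P$. We claim that, with probability $1-o(1)$,
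  \begin{equation}\label{eq:capture}
    \text{every $P$ with $|P|\le qk^{s+1}$ captures at most
    $8|P|(\ln m)/\lambda$ elements.}
  \end{equation}
  Fix a nonempty $P$. By Lemma~\ref{lm:spread},
  $\Pr[\alpha_e\in\fam_P]\le2^{-t}(k+1)\exp(-\lambda/2)$. Given any
  $\alpha_e\notin\fam_P$, the number of nonzero entries of $B_e$ in $P$ is a sum
  of independent indicators with mean less than $q/k^2=k^2$. By the Chernoff
  bound, $e$ is then captured with probability at most $\exp(-k^2/3)$. So the
  expected number of captured elements is at most
  \[
    N\bigl(2^{-t}(k+1)\exp(-\lambda/2)+\exp(-k^2/3)\bigr)\le\exp(-\lambda/4).
  \]
  The columns are independent, so at least $u$ elements are captured with
  probability at most $\exp(-\lambda u/4)$. For $u=8|P|(\ln m)/\lambda$ this is
  $m^{-2|P|}$. There are at most $m^z$ sets of $z$ rows, and a union bound
  proves~\eqref{eq:capture}.

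  Statement~\eqref{eq:capture} does not involve the signs. Fix supports for which
  it holds, and a set $S\subseteq\univ$ with $|S|\le n$. Let $d_j$ be the number
  of nonzero entries in row $j$ of $B_S$, so that $\sum_jd_j\le nq$. Set
  \[
    g=16q(\ln m)/\lambda,\qquad P=\{j:d_j>g\}.
  \]
  Let $y'$ and $y''$ be the parts of $B1_S$ inside and outside $P$.

  We have $|P|\le nq/g\le n\lambda\le qk^{s+1}$, so~\eqref{eq:capture} applies.
  Counting captured and uncaptured elements separately,
  \[
    \sum_{j\in P}d_j\le q\cdot\frac{8|P|\ln m}\lambda+2k^2n
    =\frac{g|P|}2+2k^2n\le\frac12\sum_{j\in P}d_j+2k^2n .
  \]
  Hence $\sum_{j\in P}d_j\le4k^2n$. The nonzero entries have absolute value
  $k^{-2}$, so $\|y'\|_1\le4n$.

  For $y''$ we use the signs. The variables $Z_j=\sqrt q\,y''_j$, for $j\notin P$,
  are independent, and $Z_j$ is a sum of $d_j\le g$ independent signs. Its even
  moments are at most those of $N(0,d_j)$, so
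  \[
    \E\exp\bigl(Z_j^2/(4g)\bigr)\le\bigl(1-d_j/(2g)\bigr)^{-1/2}\le\exp\bigl(d_j/(2g)\bigr).
  \]
  By Markov's inequality, $q\|y''\|_2^2\le2nq+8gnt$ except with probability
  $\exp(-2nt)$. Since $8gt/q=128(\ln m)/\gamma$, this gives
  $\|y''\|_2^2\le\Lambda n$. There are at most $(N+1)^n\le\exp(nt)$ sets $S$, and
  a union bound finishes the proof.
\end{proof}

\subsection{A Fingerprinting Bound}

The next lemma shows that about $\ee^V$ randomly signed vectors in dimension
$b$ force the error of the plain Gaussian mechanism already at database size
$b/\sqrt V$. For dense vectors a bound of this form is proved in~\cite{LT25}.
We need it for sparse vectors with arbitrarily correlated supports.

\begin{lemma}\label{lm:fp}
  Let $V$ be at least a sufficiently large constant, and let $q\ge4V$,
  $b\ge q^2$, $M\ge\ee^Vb^{20}$ and $n=\lceil b/\sqrt V\rceil$. Let
  $a_1,\dots,a_M$ be independent copies of a random vector in $\{-1,0,1\}^b$
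  such that
  \begin{itemize}
  \item at most $q$ coordinates are nonzero;
  \item every coordinate is nonzero with the same probability $\rho\ge q/(2b)$;
  \item given the support, the signs are independent and uniform.
  \end{itemize}
  With probability at least $1-48/b$, every $(1,1/n)$-differentially private
  mechanism $\mech$ on the universe $[M]$ satisfies
  $\E\|\mech(D)-\sum_{e\in D}a_e\|_2^2>10^{-5}qb$ for some database $D$ of size
  exactly $n$.
\end{lemma}
\begin{proof}
  Note that $\rho\le q/b$. Asymptotic notation in this proof refers to
  $V\to\infty$.

  \emph{The distributions.} Let $\beta=\sqrt{V/q}\le1/2$. Draw
  $\phi\in[-\beta,\beta]^b$ with independent coordinates of density
  $f(u)=\beta^{-1}\cos^2(\pi u/(2\beta))$. This density vanishes at $\pm\beta$,
  and $\int(f')^2/f=\pi^2/\beta^2$. For $e\in[M]$ define
  \[
    W_e=\prod_j(1+\phi_ja_{e,j}),\qquad
    \mu_\phi(e)=\frac{W_e}{\sum_{e'}W_{e'}},\qquad
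    g_{e,j}=\frac{a_{e,j}}{1+\phi_ja_{e,j}} .
  \]
  The score is $\xi(e)=\nabla_\phi\ln\mu_\phi(e)=g_e-\E_{e'\sim\mu_\phi}g_{e'}$.
  It has mean zero under $\mu_\phi$, and $\|\xi(e)\|_1\le4q$.

  For fixed $\phi$, taking expectations over $a_e$ gives
  \[
    \E W_e=1,\qquad \E W_ea_{e,j}=\rho\phi_j,\qquad
    \E W_eg_{e,j}g_{e,l}=\frac{\rho\,1_{\{j=l\}}}{1-\phi_j^2},
  \]
  and $\E W_e^2\le(1+\beta^2)^q\le\ee^V$. Call $\phi$ \emph{good} if, for each of
  the at most $3b^2$ displayed random variables, the average over $e\in[M]$ is
  within $b^{-4}$ of the expectation. Each variable has variance at most
  $16\ee^V$. By Chebyshev's inequality, a fixed $\phi$ fails to be good with
  probability at most $48b^{-10}$. So with probability at least $1-48/b$ over the
  vectors, a random $\phi$ is good with probability at least $1-b^{-9}$. Fix such
  vectors. For good $\phi$,
  \begin{equation}\label{eq:good}
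    \bigl\|\E_{e\sim\mu_\phi}a_e-\rho\phi\bigr\|_\infty\le3b^{-4},\qquad
    \E_{e\sim\mu_\phi}\,\xi(e)\xi(e)^{\intercal}
    \preceq\frac{4\rho/3+b^{-3}}{1-b^{-4}}\,I\preceq2\rho I .
  \end{equation}

  Suppose that $\mech$ is private and has expected squared error at most
  $10^{-5}qb$ on every database of size $n$. Given $\phi$, let
  $D=(e_1,\dots,e_n)$ consist of independent samples from $\mu_\phi$. Let
  $\hat\phi$ be the projection of $\mech(D)/(n\rho)$ onto $[-\beta,\beta]^b$.
  For good $\phi$, adding the error of $\mech$, the sampling error and the bias
  gives
  \[
    \E\|\mech(D)-n\rho\phi\|_2^2\le3\bigl(10^{-5}qb+nq+9n^2b^{-7}\bigr)
    \le4\cdot10^{-5}qb .
  \]
  We have $(n\rho)^2\ge q/(4\beta^2)$, and always
  $\|\hat\phi-\phi\|_2^2\le4b\beta^2$. Averaging over all $\phi$,
  \begin{equation}\label{eq:mse}
    \E\|\hat\phi-\phi\|_2^2\le(16\cdot10^{-5}+4b^{-9})\,b\beta^2\le b\beta^2/70^2 .
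  \end{equation}
  Let $T_i=\langle\hat\phi-\phi,\xi(e_i)\rangle$, so that $|T_i|\le4q$. We bound
  $\E\sum_iT_i$ from both sides.

  \emph{Accuracy gives a lower bound.} Differentiating the finite sum that defines
  $\E[\hat\phi_j\mid\phi]$, and using that the score has mean zero, we get
  $\E[\sum_iT_i\mid\phi]=\sum_j\partial_j\E[\hat\phi_j\mid\phi]$. Write
  $\hat\phi_j=\phi_j+(\hat\phi_j-\phi_j)$ and integrate by parts. By the
  Cauchy--Schwarz inequality and~\eqref{eq:mse},
  \[
    \E\sum_iT_i=b-\sum_j\E\Bigl[(\hat\phi_j-\phi_j)\frac{f'(\phi_j)}{f(\phi_j)}\Bigr]
    \ge b-\frac{\beta\sqrt b}{70}\cdot\frac{\pi\sqrt b}{\beta}>0.9\,b .
  \]

  \emph{Privacy gives an upper bound.} Let $\hat\phi^{(i)}$ be the estimate
  computed after replacing $e_i$ by a fresh sample, and let
  $T_i'=\langle\hat\phi^{(i)}-\phi,\xi(e_i)\rangle$. A replacement is a removal
  followed by an addition, so it changes probabilities by at most a factor $\ee^2$
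  and an additive $4/n$. Conditioning on $\phi$ and all samples, and then
  averaging, we get $\E|T_i|\le\ee^2\,\E|T_i'|+16q/n$.

  Given $\phi$, the estimate $\hat\phi^{(i)}$ is independent of $e_i$ and is
  distributed as $\hat\phi$. So~\eqref{eq:good} and~\eqref{eq:mse} give
  \[
    \E|T_i'|\le\sqrt{2\rho}\,\frac{\beta\sqrt b}{70}+4qb^{-9}
    \le\frac{\sqrt{2V}}{70}+4qb^{-9}.
  \]
  Since $n\le2b/\sqrt V$ and $q=o(b)$, we conclude that
  $\E\sum_iT_i\le(2\sqrt2\,\ee^2/70)\,b+o(b)<0.4\,b$. This contradicts the lower
  bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:pcp}, build $A$ as in Section~\ref{sec:workload}, and set
\[
  V=\lambda/16,\qquad b=q\cdot k(k-1)\cdots(k-s+1),\qquad n=\lceil b/\sqrt V\rceil .
\]
The running time is polynomial in $v$ and $Nm=2^{O(t)}$, and $t\le v/\ln v$. We
have $n\le qk^s\le m=\exp(\polylog k)$ and $\ln\ln N=\Theta(\ln k)$. So every
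quantity that is polylogarithmic in $k$ is at most a fixed power of
$\ln\ln|\univ|$.

Suppose first that the formula is unsatisfiable. By Lemma~\ref{lm:compress},
with probability $1-o(1)$ the matrix $B$ is $(n,\Lambda)$-compressible with
$\Lambda=\polylog k$. Spend half of the privacy budget on estimating $Bx$ by
Algorithm~\ref{alg:thr}, and half on estimating $\nu(x)$ with Gaussian noise.
By~\eqref{eq:AB} and Lemma~\ref{lm:mech},
\[
  \opt_{\eps,\delta}(n,A)=O\bigl(\sqrt{\Lambda n\ln m}\,\ln(1/\delta)/\eps\bigr),
\]
which is the second claim.

Now suppose that $\theta$ satisfies $\Phi$. Let $\univ_\theta$ be the set of $e$
for which $\alpha_e$ is a restriction of $\theta$. All these $\alpha_e$ are
admissible. Each $e$ belongs to $\univ_\theta$ independently with probability
$2^{-t}$. So, with probability $1-o(1)$,
\[
  |\univ_\theta|\ge\tfrac12\exp(\lambda/8)\ge\ee^Vb^{20},
\]
where we used $\ln b=o(\lambda)$. Condition on such a set $\univ_\theta$.

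Let $J$ be the set of rows $(i,w)$ in which $w$ consists of $s$ distinct
literals of $\theta$, so that $|J|=b$. For $e\in\univ_\theta$ let $a_e$ be the
restriction of $\sqrt q\,B_e$ to $J$. These vectors are independent and
identically distributed, with at most $q$ nonzero entries and independent
uniform signs. The variables assigned by $\alpha_e$ form a uniformly random
$t$-set, so by symmetry every coordinate is nonzero with the same probability
$\rho$. A random word has distinct letters with probability at least
$1-s^2/t\ge1/2$, so $\rho b\ge q/2$. Also $q\ge4V$ and $b\ge q^2$. Hence
Lemma~\ref{lm:fp} applies.

A database of exactly $n$ elements of $\univ_\theta$ has $\nu(x)=n$.
By~\eqref{eq:AB}, the output of any mechanism $\mech$ for $A$ can then be
post-processed into an estimate of $\sum_{e\in D}a_e$ with expected squared
error at most $4q\err(\mech,n,A)^2$. Therefore, with probability $1-o(1)$,
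\[
  \opt_{\eps,\delta}(n,A)^2\ge10^{-5}b/4=\Omega(n\sqrt\lambda)
  =\Omega\bigl(n\sqrt{\gamma\ln N}\bigr),
\]
which is the first claim.

Finally, for $\delta=n^{-2}$ the two bounds differ by a factor of at least
$\eps(\ln|\univ|)^{1/4}/(2(\ln\ln|\univ|)^{3C})$. A polynomial-time algorithm
with the stated approximation factor would thus decide satisfiability with
bounded error in time $2^{O(v/\log v)}$. \qed

\section{Hard Workloads without Small Witnesses}

The following is the formal version of Theorem~\ref{thm:local-inf}.

\begin{theorem}\label{thm:local}
  For all integers $n,M\ge2$ there is a matrix $A\in\{-1,1\}^{\quer\times\univ}$
  such that, for all $\eps\le1$ and $\delta\le1/(4n)$,
  \[
    \opt_{\eps,\delta}(n,A)\ge\frac n{10},\qquad
    \max_{S\subseteq\univ,\ |S|\le M}\opt_{\eps,\delta}(n,A_S)
    =O\bigl(\sqrt{n/\eps}\,\ln(n/\delta)\bigr).
  \]
  The implied constant is absolute.
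\end{theorem}

The workload consists of parities of many widely separated widths. On a small
subset of the universe it behaves like a hierarchical histogram. On the whole
universe it forces a mechanism to locate a cluster in a very high dimension.

\subsection{Parities at Many Scales}

Let $R=2^r-1$ be the smallest number of this form that is at least $n$. Let
$\Gamma=\lceil C_0n\ln M\rceil+2$, where $C_0$ is the constant in the following
theorem.

\begin{theorem}[\cite{FRT04}]\label{thm:frt}
  For every metric $\dist$ on at most $M$ points there is a random ultrametric
  $\dist'\ge\dist$ on the same points with
  $\E\dist'(y,z)\le C_0\ln M\cdot\dist(y,z)$ for all $y,z$.
\end{theorem}

Set $\ell=40n^3$, $p_j=1/(100n\ell\,\Gamma^{j-1})$ for $j\in[R]$, $K=4/p_R$, and
$d=(n-1)\ell+2K$. The universe is $\{0,1\}^d$, with Hamming distance $\dist$. A
random query of \emph{level} $j$ is the parity
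$y\mapsto(-1)^{\sum_{i\in T}y_i}$, where $T$ contains each coordinate
independently with probability $p_j/2$. The workload has $R$ blocks of equal
size. Block $j$ lists the parities with multiplicities proportional to their
probabilities at level $j$, which are rational.

Let $a_y$ be column $y$ of $A$ divided by $\sqrt{|\quer|}$. Average error is then
Euclidean error in estimating $\sum_{y\in D}a_y$. The $a_y$ are unit vectors,
and their blocks satisfy
\begin{equation}\label{eq:kernel}
  \langle a_y^{(j)},a_z^{(j)}\rangle=\frac1R(1-p_j)^{\dist(y,z)} .
\end{equation}

\subsection{Heavy Nodes of a Forest}

We find the heavy nodes of a deep forest by binary search on the levels, a
device familiar from tries~\cite{Wil83}.

\begin{lemma}\label{lm:tree}
  Consider a public forest with leaves at level $1$ and roots at level $R=2^r-1$,
  in which every record is assigned to a leaf. There is an
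  $(\eps,\delta)$-differentially private mechanism that, on databases of size at
  most $n$, outputs a set $\mathcal H$ of at most $nR$ nodes, closed under taking
  ancestors, that contains every node with more than
  $\tau'=2\tau_{\eps/r,\delta/r}$ records below it.
\end{lemma}
\begin{proof}
  Every record keeps an interval of levels, initially $[1,R]$. In each of $r$
  rounds it votes for its ancestor at the middle level of its interval. We apply
  Lemma~\ref{lm:hist} to the votes with parameters $(\eps/r,\delta/r)$, and
  publish the nodes with a positive estimate. A record whose node is published
  keeps the levels strictly below the middle, and any other record keeps those
  strictly above. Given the earlier publications, the vote of a record depends on
  that record alone. So the procedure is private by composition.

  Let $\mathcal H$ consist of the published nodes and their ancestors. Each of
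  them has a record below it, so $|\mathcal H|\le nR$. Suppose a node
  $u\notin\mathcal H$ has more than $\tau'$ records below it. We show by induction
  that these records all keep the same interval, and that it contains the level of
  $u$. If the middle level is above $u$, they all vote for one ancestor of $u$,
  which is published. If it is below $u$, they vote for descendants of $u$, none
  of which is published. In both cases they all move towards the level of $u$. In
  some round they therefore all vote for $u$, and $u$ is published, a
  contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

For the lower bound we use the code of Boneh and Shaw~\cite{BS98}, padded and
permuted as in~\cite{BUV14,PTU24}. Give each of the $d$ coordinates a type in
$\{0,\dots,n\}$, uniformly at random subject to types $0$ and $n$ occurring $K$
times each and every other type $\ell$ times. Let $D=(y_1,\dots,y_n)$, where
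$y_i$ is the indicator of the coordinates of type at least $i$. Since
$\dist(y_i,y_1)\le n\ell$, equation~\eqref{eq:kernel} gives
$\|a_{y_i}-a_{y_1}\|_2^2\le2p_1n\ell=0.02$.

Suppose that a private mechanism has error less than $n/10$, and scale its output
as we scaled the columns. Let $z$ be a point for which $na_z$ is closest to the
output. With probability at least $3/4$ the output is within $0.2n$ of
$\sum_ia_{y_i}$, and hence within $0.35n$ of $na_{y_1}$. In that case
$\|a_z-a_{y_1}\|_2\le0.7$, so
\[
  \exp(-p_R\dist(z,y_1))\ge\langle a_z,a_{y_1}\rangle>1/\ee,
\]
and $\dist(z,y_1)\le K/4$. Let $\bar z_i$ be the average of $z$ over the
coordinates of type $i$. Then $\bar z_n-\bar z_0\ge1/2$, so
$\bar z_i-\bar z_{i-1}\ge1/(2n)$ for some $i\in[n]$.

Now fix $i$ and run the mechanism without $y_i$. The remaining records do not
distinguish types $i-1$ and $i$. Given $z$ and the union of these two types, the
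split between them is uniformly random. So $\bar z_i$ and $\bar z_{i-1}$ have the
same mean, and each has variance at most $1/(4\ell)$. By Chebyshev's inequality,
$\bar z_i-\bar z_{i-1}\ge1/(2n)$ with probability at most $4n^2/\ell$. Privacy and
a union bound over $i$ give $3/4\le n(4\ee n^2/\ell+\delta)<0.53$, a
contradiction.

For the upper bound fix $S$ with $|S|\le M$, and draw $\dist'$ on $S$ from
Theorem~\ref{thm:frt}. Let the nodes of level $j$ be the classes of the
equivalence relation $\dist'(y,z)\le1/(np_j)$. These partitions become coarser as
$j$ grows, so the nodes form a forest. By Markov's inequality, $y$ and $z$ lie in
different nodes of level $j$ with probability at most $\Gamma p_j\dist(y,z)$. Fix
a representative point in every node, and compute $\mathcal H$ by
Lemma~\ref{lm:tree} with half of the privacy budget.

Write $a_y=a_y^++a_y^-$, where $a_y^+$ consists of the blocks $j$ for which the
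level-$j$ node of $y$ is in $\mathcal H$. Obtain $\hat a_y$ from $a_y^+$ by
replacing each such block with the same block of the node's representative.
By~\eqref{eq:kernel}, $\|\hat a_y-a_y^+\|_2^2\le2/n$, so this changes the sum over
the database by at most $\sqrt{2n}$. The vector $\hat a_y$ has norm at most $1$,
and is either zero or determined by the lowest node of $\mathcal H$ that contains
$y$. So it takes at most $nR+1$ values. With the other half of the budget,
Lemma~\ref{lm:proj} estimates $\sum_{y\in D}\hat a_y$ with expected squared error
$O(n\ln(n/\delta)/\eps)$. This estimate is our output.

It remains to bound the omitted part,
\[
  \Bigl\|\sum_{y\in D}a_y^-\Bigr\|_2^2
  =\frac1R\sum_{j=1}^R\ \sum_{y,z}(1-p_j)^{\dist(y,z)},
\]
where the inner sum is over ordered pairs of records whose level-$j$ nodes are
both outside $\mathcal H$. Such a node has at most $\tau'$ records, so the pairs
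in a common node contribute at most $n\tau'=O(n\ln^2(n/\delta)/\eps)$. The levels
at which a given pair lies in different nodes contribute, in expectation, at most
\[
  \frac1R\sum_j\min\bigl\{\exp(-p_j\dist(y,z)),\ \Gamma p_j\dist(y,z)\bigr\}\le\frac4R .
\]
Indeed, the numbers $p_j\dist(y,z)$ decrease geometrically with ratio
$\Gamma\ge2$. Those that are at least $1$ contribute at most $1$ to the sum, the
next one at most $1$, and the rest at most $2$. Over all pairs this gives
$4n^2/R\le4n$, and the triangle inequality completes the proof. \qed

\section{Conclusion}

Under the randomized ETH, the factor $(\log|\univ|)^{1/4}$ in Nikolov's theorem is
what it costs to compute the optimal error in polynomial time. The main question
left open is whether it is also the cost of \emph{attaining} the optimal error in
polynomial time. By Theorem~\ref{thm:main}, the error of a mechanism that does
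better cannot be estimated efficiently. By Theorem~\ref{thm:local}, a ratio of
$\polylog(n)$ cannot be proved using lower bounds on sub-universes whose size
depends only on $n$. It would also be interesting to base our hardness result on
$\mathrm{NP}\not\subseteq\mathrm{BPP}$, or else to approximate the optimal error
within $\polylog(n)$ in quasi-polynomial time.

\end{document}
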